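\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{definition}{\underline{Definition}}[section]
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{example}{\underline{Example}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bd}{\bm{d}}
\newcommand{\Ru}{R_{\mathrm u}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Multicast Caching Under Arbitrary File Preferences: Order-Optimal Uncoded Placement and the Nearly Logarithmic Gain of Coded Placement}
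\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile terminals (MTs) that prefetch content can be served together by coded multicast. We ask how small the average multicast load can be when every MT has its own file preference. We consider $K$ MTs with independent requests, $F$ long files and one shared channel. The request distributions, cache sizes and file sizes are arbitrary. A linear program with $O(KF\log F)$ constraints yields a caching scheme, and we compare this scheme with the optimum at the same cache sizes, with no extra memory and no additive gap. First, its load is within a factor $640$ of the best load under uncoded placement and arbitrary delivery. Second, its load is within a factor $O(\log F\log\log F)$ of the best load of any code. Third, there are networks with unequal caches in which coded placement beats every uncoded placement by a factor $\Omega(\log F)$. The largest possible gain of coded placement is thus determined up to a factor $O(\log\log F)$. The bounds extend to the feasible utility region of MTs that also have private links, with a factor $1+\epsilon$ in the private traffic and constants that depend on $\epsilon$. Finally, once the base station announces what it will multicast, selfish MTs attain the same guarantee by themselves.
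\end{abstract}

\section{Introduction}
Caching at mobile terminals (MTs) moves traffic out of the busy hours. When all MTs share one popularity distribution, the most popular files are the natural ones to store. When preferences differ, a conflict appears: the files that an MT wants for itself need not be the files that make cooperation effective. Guo, Duan and Zhang \cite{GDZ} studied this conflict for unicast file sharing. They described it by a feasible utility region and showed numerically that selfish caching falls inside the Pareto boundary. They left multicast and a game-theoretic treatment as open directions.

Multicast changes the problem considerably. A file that an MT never requests can still help it decode a coded transmission, and a cache may hold combinations of several files. One therefore has to decide how much memory to spend on the interests of others, and whether coding inside the cache is worthwhile. We answer both questions for arbitrary preferences with independent requests, taking the base station (BS) as the multicast transmitter.

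All our comparisons are made at the \emph{same} cache sizes. This is the main difficulty, because the load can be extremely sensitive to memory. In the networks of Section~\ref{sec:gain}, the best uncoded placement has a load that grows without bound, while $20\%$ more memory makes the load zero.

Our contributions are the following.
\begin{itemize}
\item \emph{A scheme from one linear program:} In Section~\ref{sec:full}, we turn a linear program with value $\Lambda$ into a scheme with uncoded placement and average load at most $16\Lambda/3$.
\item \emph{Order-optimality under uncoded placement:} In the same section, we show that every scheme with uncoded placement has load at least $\Lambda/120$.
\item \emph{The gain of coded placement:} In Section~\ref{sec:coded}, we show that every scheme has load $\Omega(\Lambda/(\log F\log\log F))$. We also construct networks with unequal caches where a binary linear code has load $O(\Lambda/\log F)$.
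\item \emph{Utility region and selfish behaviour:} The theorems are proved with a private link for each MT, at the price of a factor $1+\epsilon$ in the private traffic and constants depending on $\epsilon$. They therefore bound the whole feasible utility region. In Section~\ref{sec:selfish}, we show that the scheme keeps its guarantee when each MT chooses its cache selfishly from the options announced by the BS.
\end{itemize}

\subsection{Related Work}
Coded caching is due to Maddah-Ali and Niesen \cite{MN1,MN2}. For uniform requests, equal files and equal caches, the optimum under uncoded placement is known exactly \cite{WTP,YMA1}, and coded placement gains at most a factor of about two \cite{YMA2}. Nonuniform popularity common to all users is treated in \cite{NM,JTLC,ZLW}, with a constant gap for every distribution in \cite{ZLW}. Unequal caches and unequal files are treated in \cite{WLTL} and \cite{ZLWsize}. The framework of \cite{DY} optimizes a class of schemes under several kinds of heterogeneity.

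For user-dependent preferences, the published optimality results that we know concern small or structured networks. Chang, Peleato and Wang \cite{CPW} solve the fully heterogeneous problem for two users and two files. Our model without private links is their problem for general $K$ and $F$. For symmetric groups whose files are either common to all or unique to one group \cite{ZWAP}, Brunero and Elia \cite{BE1} find the worst-case load under uncoded placement within a factor two. They also show that symmetric uncoded caching of one's own files alone can be unboundedly suboptimal \cite{BE2}. Gains from coded placement with unequal caches are shown in \cite{IZY}. Private links for two users are studied in \cite{Cao}, and caching games with coded delivery in \cite{LCP}.

We use several known ideas. Each of our pools runs the code of \cite{MN2}. The uncoded converse rests on the acyclic bound of index coding, as in \cite{WTP,YMA1}. The general converse arranges demand vectors on a tree, as in \cite{GR}, and uses a successive-conditioning argument like that of \cite{YMA2}, with the roles of caches and signals exchanged. Losing nothing on one Lagrangian term, here the memory, is a principle from \cite{JV}. The new steps are the linear program, a sparsity property of its dual solutions, and an adaptive schedule of requests that preserves the demand distribution.

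\section{System Model}
Table~\ref{tab} collects the notation.

\begin{table}[h]
\caption{Main symbols.}\label{tab}
\centering
\begin{tabular}{ll}
\hline
$\cK$, $\cF$ & Sets of $K$ MTs and $F$ files\\
$\sigma_f$, $M_k$ & Size of file $f$ and cache size of MT $k$\\
$r_{k,f}$ & Probability that MT $k$ requests file $f$\\
$\ell_k$, $u_k$ & Average private traffic and utility of MT $k$\\
$R^*(\bl)$, $\Ru(\bl)$ & Least average multicast load under arbitrary and uncoded placement\\
$\Lambda(\bl)$ & Optimal value of problem (P1)\\
$J$ & $\lfloor\log_2F\rfloor+1$\\
\hline
\end{tabular}
\end{table}

\subsection{Caching and Multicast Delivery}
Lengths and entropies are measured in units of $B$ bits. The files $W_f$, $f\in\cF$, are independent uniform bit strings of lengths $\sigma_f>0$. For $D\subseteq\cF$ we write $W_D=(W_f)_{f\in D}$ and $\sigma(D)=\sum_{f\in D}\sigma_f$.

Before the requests are known, MT $k$ stores a function $Z_k$ of the library, of length at most $M_k$. The placement is \emph{uncoded} if every $Z_k$ is a fixed subset of the library's bits.

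The MTs then make independent requests. MT $k$ requests $d_k=f$ with probability $r_{k,f}$, where $\sum_fr_{k,f}\le1$, and is idle otherwise. Given $\bd=(d_k)_{k\in\cK}$, the BS multicasts a signal $X_{\bd}$ and sends each MT a private signal $Y_{k,\bd}$. These are arbitrary functions of the library, whose lengths $|X_{\bd}|$ and $|Y_{k,\bd}|$ depend on $\bd$. Each requesting MT must recover $W_{d_k}$ from $(\bd,Z_k,X_{\bd},Y_{k,\bd})$.

We denote by $R^*(\bl)$ the infimum of $\E|X_{\bd}|$ subject to $\E|Y_{k,\bd}|\le\ell_k$ for all $k$. We denote by $\Ru(\bl)$ the same infimum under uncoded placement. As usual $B\to\infty$, and $o(B)$ bits of rounding are ignored. The case $\bl=\bm0$ is the standard shared-link problem.

\subsection{Feasible Utility Region}
Let $\bar\sigma_k=\sum_fr_{k,f}\sigma_f$, which we assume positive. In analogy with the file discovery probability of \cite{GDZ}, the utility of MT $k$ is the fraction $u_k=1-\ell_k/\bar\sigma_k$ of its traffic that stays off its private link. We write $\bl(\bu)$ for the vector with entries $(1-u_k)\bar\sigma_k$.

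\begin{definition}
The feasible utility region for multicast load $R$ is $\cR(R)=\{\bu\le\bm1:R^*(\bl(\bu))\le R\}$. The region $\cR_{\mathrm u}(R)$ is defined in the same way from $\Ru$.
\end{definition}

\section{Fully Cooperative Caching with Uncoded Placement}\label{sec:full}
We call $j\in\{0,\dots,J\}$ a \emph{scale}. Consider the following problem in nonnegative variables.
\begin{align}
\mathrm{(P1)}:\quad \Lambda(\bl)=\min\ &\sum_kq_k+\sum_{f,j}2^{-j}y_{f,j}\nonumber\\
\text{s.t. }&c_{k,f}+x_{k,f}+a_{k,j}+y_{f,j}\ge\sigma_f\quad\forall k,f,j,\label{cover}\\
&\sum_fc_{k,f}+\sum_j2^ja_{k,j}\le M_k\quad\forall k,\label{mem}\\
&\sum_fr_{k,f}x_{k,f}\le\ell_k+q_k\quad\forall k.\label{uni}
\end{align}
Here $c_{k,f}$ is the amount of file $f$ that MT $k$ caches for itself, and $x_{k,f}$ is the amount sent to it uncoded on request. The multicast channel carries $q_k$ of this uncoded traffic. The variables $y_{f,j}$ define \emph{pools} of files that are delivered by coded multicast, and $a_{k,j}$ determines which pools MT $k$ joins.

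\subsection{The Pooling Scheme}
One pool is served as follows.

\begin{lemma}[\cite{MN2}]\label{lem:pool}
Consider $n$ files of length $z$, and let $m>0$. Each MT can be assigned an uncoded cache of length at most $mz$ with the following property. Whichever MTs store their assigned caches, a signal of length at most $zn/m$ serves all their requests among these files. No signal is needed if $m\ge n$.
\end{lemma}
\begin{IEEEproof}
The case $m\ge n$ is clear, so let $p=m/n<1$. Split file $f$ into parts $W_{f,S}$, $S\subseteq\cK$, of length $zp^{|S|}(1-p)^{K-|S|}$. Assign to MT $k$ the parts with $k\in S$. For each nonempty $S$, send the XOR of $W_{d_k,S\setminus\{k\}}$ over the participating requesters $k\in S$. Each of them knows every term but its own. The total length is at most $z(1-p)/p$.
\end{IEEEproof}

Identify the positions in file $f$ with the heights $h\in(0,\sigma_f]$. Algorithm~I builds the scheme height by height. Its choices are constant on finitely many intervals of heights, called \emph{bands}, and Lemma~\ref{lem:pool} is applied within each band.

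\medskip\hrule\smallskip
\noindent\textbf{Algorithm I}
\smallskip\hrule
\begin{enumerate}
\item Solve (P1). Define the pools $\cB_j(h)=\{f:\sigma_f\ge h,\ y_{f,j}\ge h/2\}$ for $j\le J$, and $\cB_{J+1}(h)=\{f:\sigma_f\ge h\}$. Joining pool $j$ costs $m_j=(2^j-1)/2$ memory per unit height.
\item At height $h$, MT $k$ joins pool $j_k(h)$, the least $j$ with $a_{k,j}<h/2$. If there is none, $j_k(h)=J+1$.
\item MT $k$ caches up to $c_{k,f}$ of the part of file $f$ outside its pools.
\item Pools $0$ and $1$ are multicast in full. The other pools use Lemma~\ref{lem:pool} with $m=m_j$. Whatever an MT still lacks is sent uncoded.
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{thm:ach}
Algorithm~I uses uncoded placement, respects all $M_k$ and $\ell_k$, and has average multicast load at most $\frac{16}{3}\Lambda(\bl)$.
\end{theorem}
\begin{IEEEproof}
We have $m_j=\frac12\sum_{i<j}2^i$, and $i<j_k(h)$ implies $h\le2a_{k,i}$. So MT $k$ spends at most $\sum_i2^ia_{k,i}$ on pools, and (\ref{mem}) gives the cache constraint.

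If $h\le\sigma_f$ and $h\le\min_j(a_{k,j}+y_{f,j})$, then $f\in\cB_{j_k(h)}(h)$. By (\ref{cover}), at most $c_{k,f}+x_{k,f}$ of file $f$ lies outside the pools of MT $k$, so at most $x_{k,f}$ is sent uncoded. By (\ref{uni}), this traffic can be split in a fixed ratio so that its private part averages at most $\ell_k$ and its multicast part at most $q_k$.

Pool $J+1$ needs no signal, since $m_{J+1}\ge F$. For $j\le J$, pool $j$ has load at most $\frac83 2^{-j}|\cB_j(h)|$ per unit height. Finally, $\int|\cB_j(h)|\,dh\le2\sum_fy_{f,j}$.
\end{IEEEproof}

\subsection{Order-Optimality}
The next theorem allows any delivery code, linear or not.

\begin{theorem}\label{thm:unc}
For every $0<\epsilon\le1$,
\[
\Ru(\bl)\ge\frac{\epsilon}{120}\,\Lambda((1+\epsilon)\bl).
\]
In particular, $\Lambda(\bm0)/120\le\Ru(\bm0)\le16\Lambda(\bm0)/3$, and for $\bl=\bm0$ the load of Algorithm~I is at most $640\,\Ru(\bm0)$.
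\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:dual} and~\ref{app:unc}.
\end{IEEEproof}

\begin{remark}
The interest groups of \cite{GDZ} fit the model. Let group $g$ have $n_g$ identical MTs with a common utility target, each present independently with probability $\mu_g/n_g$. By averaging, (P1) has an optimal solution that is constant on groups, so its value does not depend on $n_g$. Our bounds are therefore uniform as $n_g\to\infty$, when the numbers of present MTs become Poisson with means $\mu_g$.
\end{remark}

\section{Fully Cooperative Caching with Coded Placement}\label{sec:coded}
\subsection{A Converse for All Codes}
For $0<\epsilon\le1$, define
\[
\Gamma_\epsilon=8(J+1)\left(26+\left\lceil\log_2\frac{J+1}{\epsilon}\right\rceil\right).
\]

\begin{theorem}\label{thm:all}
For every $0<\epsilon\le1$,
\[
R^*(\bl)\ge\Lambda((1+\epsilon)\bl)/\Gamma_\epsilon .
\]
In particular, for $\bl=\bm0$ the load of Algorithm~I is at most $\frac{16}{3}\Gamma_1R^*(\bm0)$, where $\Gamma_1=O(\log F\log\log F)$.
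\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:dual} and~\ref{app:all}.
\end{IEEEproof}

The factor does not depend on the number of MTs, their preferences, or the cache and file sizes. Theorems~\ref{thm:ach}, \ref{thm:unc} and \ref{thm:all} translate directly into bounds on the utility region, in terms of the polyhedron $\cP(R)=\{\bu\le\bm1:\Lambda(\bl(\bu))\le R\}$.

\begin{corollary}
We have $\cP(3R/16)\subseteq\cR_{\mathrm u}(R)\subseteq\cR(R)$. Conversely, let $0<\epsilon\le1$ and $\bu'=\bu-\epsilon(\bm1-\bu)$. If $\bu\in\cR_{\mathrm u}(R)$, then $\bu'\in\cP(120R/\epsilon)$. If $\bu\in\cR(R)$, then $\bu'\in\cP(\Gamma_\epsilon R)$.
\end{corollary}

\subsection{Networks with a Logarithmic Gain}\label{sec:gain}
The factor $\log F$ in Theorem~\ref{thm:all} cannot be removed.

\begin{theorem}\label{thm:gain}
For every integer $N\ge1$ there is a network with fewer than $64^N$ files of unit size, and MT-dependent preferences and cache sizes, such that
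\[
R^*(\bm0)\le1,\qquad\Lambda(\bm0)\ge N/12,\qquad\Ru(\bm0)\ge N/1440 .
\]
\end{theorem}
\begin{IEEEproof}
\emph{The network.} Tier $i\in\{1,\dots,N\}$ has $K_i=16^{i-1}$ MTs and $F_i=16^{N-1}4^{i-1}$ files, so $F<64^N$. Put $n_i=F_i/K_i=16^{N-1}4^{1-i}$. Cut $[0,1)$ into $F_i$ equal \emph{slots}, one for each file of tier $i$. Also cut it into $K_i$ equal \emph{windows}, one for each MT of tier $i$. A window of tier $i$ is the union of $n_i4^{i'-i}$ slots of tier $i'$, for every $i'$.

Let MT $k$ belong to tier $i$. Its \emph{own} files are the $n_i$ files of tier $i$ in its window. It requests uniformly from the set $D_k$ of files of tiers at most $i$ in its window, so $|D_k|<\frac43n_i$. Its cache size is
\[
M_k=|D_k|-\frac{n_i}{6K_i}.
\]

\emph{Placement.} Each own file $f$ of MT $k$ has a \emph{head} of length $1/K_i$. The head consists of $n_i$ pieces $A_{f,g}$ of length $1/F_i$, indexed by the own files $g$ of MT $k$. The MT stores:
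\begin{itemize}
\item all of $W_{D_k}$ except the heads of its own files, of length $|D_k|-n_i/K_i$;
\item $A_{f,g}\oplus A_{g,f}$ for all unordered pairs of distinct own files, of total length at most $n_i/(2K_i)$;
\item the heads of the files of higher tiers in its window, of total length $\sum_{i'>i}n_{i'}/K_i\le n_i/(3K_i)$.
\end{itemize}
The sum is at most $M_k$. The second item is in the spirit of piggybacking for storage repair \cite{RSR}.

\emph{Delivery.} Form a stream of length $1$ for each tier. If an MT of that tier requests its own file $g$, put $A_{f,g}$ in the slot of each of its own files $f$. Otherwise fill its window with zeros. Multicast the XOR of the $N$ streams. Within its window, an MT knows the streams of all other tiers and cancels them. If it requested its own file $g$, it learns every $A_{f,g}$, hence every $A_{g,f}$, hence $W_g$. Any other file in $D_k$ is already in its cache. Thus $R^*(\bm0)\le1$.

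\emph{Lower bound.} We use the dual problem (P2) of Appendix~\ref{app:dual}. For MT $k$ of tier $i$, set $\omega_k=1$ and $\gamma_k=1/(2n_i)$. Set $\theta_{k,f,j}=\gamma_k$ if $f\in D_k$ and $2^j=2n_i$, and $\theta_{k,f,j}=0$ otherwise. Constraints (\ref{d1}) and (\ref{d2}) hold because $|D_k|\le2n_i$. Constraint (\ref{d3}) holds because different tiers use different scales and the windows of one tier are disjoint. The dual value is $\sum_k\gamma_k(|D_k|-M_k)=N/12$. Theorem~\ref{thm:unc} gives the last claim.
\end{IEEEproof}

Adding files that nobody requests extends the construction to every large $F$.

\begin{corollary}
Over all networks with $F$ files and $R^*(\bm0)>0$, the supremum of $\Ru(\bm0)/R^*(\bm0)$ is $\Omega(\log F)$ and $O(\log F\log\log F)$.
\end{corollary}

\section{Selfish Caching}\label{sec:selfish}
Under unicast sharing, selfishness can cost a factor proportional to the number of groups.

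\begin{example}
In \cite{GDZ}, group $k$ chooses a caching distribution $(c_{k,f})_f$ and has utility $\sum_fr_{k,f}\big(1-(1-c_{k,f})e^{-\sum_l\mu_lc_{l,f}}\big)$, which is concave in its own choice. Take $K$ groups with $\mu_k=1$. Each requests each of $K$ common files with probability $1/(K+6)$, and one file of its own with probability $6/(K+6)$. Suppose that every group caches only its own file. The marginal utility is $6/(e(K+6))$ for that file and $2/(K+6)$ for a common file. This is therefore a Nash equilibrium, with utility $6/(K+6)$. Uniform caching of the common files gives every group at least $(1-1/e)K/(K+6)$.
\end{example}

Pooling avoids this loss, because the memory that an MT spends on a pool benefits that MT itself. Fix a target $\bu$ and let $\bl=\bl(\bu)$. The BS, which knows the preferences, announces the bands, pools and quotas $q_k$ of Algorithm~I. Each MT then chooses one pool per band and the bits to cache for itself, within its memory. Up to $q_k$ of its remaining average traffic is carried on the multicast channel. The rest goes over its private link, and its payoff is the resulting utility.

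\begin{proposition}
In this game every MT has a dominant strategy. In every Nash equilibrium, each MT $k$ has utility at least $u_k$, and the average multicast load is at most $\frac{16}{3}\Lambda(\bl)$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:pool}, a pool serves any set of participants within the same load bound. Hence the bound of Theorem~\ref{thm:ach} holds for all strategy profiles, and each payoff depends only on that MT's own choice. A best choice is therefore dominant. It is at least as good as the choice in Algorithm~I, which gives utility at least $u_k$.
\end{IEEEproof}

\section{Conclusions and Future Work}
For independent requests with arbitrary preferences, cache sizes and file sizes, one linear program gives the average shared-link load within a constant factor under uncoded placement. It gives the unrestricted optimum within a factor $O(\log F\log\log F)$. Coded placement, which gains only a constant in homogeneous networks, can gain a logarithmic factor in heterogeneous ones.

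We have not determined whether the factor $\log\log F$ is necessary. It comes from one union bound in Appendix~\ref{app:all}. The constants are not optimized, and Lemma~\ref{lem:pool} needs files whose length is exponential in $K$. Correlated requests, and multicast by the MTs themselves with spatial reuse, are left open.

\appendices
\section{The Dual Problem and Marked Requests}\label{app:dual}
Write $\theta_{k,f}=\sum_j\theta_{k,f,j}$ and
\[
G=\sum_{k,f}\sigma_f\theta_{k,f}-\sum_k\gamma_kM_k .
\]
Problem (P1) is feasible and bounded. By linear programming duality,
\begin{align}
\mathrm{(P2)}:\quad\Lambda(\bl)=\max_{\theta,\gamma,\omega\ge0}\ &G-\sum_k\omega_k\ell_k\nonumber\\
\text{s.t. }&\theta_{k,f}\le\min\{\gamma_k,\omega_kr_{k,f}\},\quad\omega_k\le1\quad\forall k,f,\label{d1}\\
&\sum_f\theta_{k,f,j}\le2^j\gamma_k\quad\forall k,j,\label{d2}\\
&\sum_k\theta_{k,f,j}\le2^{-j}\quad\forall f,j.\label{d3}
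\end{align}
In the next two appendices we fix a scheme with average multicast load $R$ and private traffic at most $\bl$. We also fix an optimal solution of (P2) for $(1+\epsilon)\bl$, so that
\begin{equation}\label{opt}
\Lambda((1+\epsilon)\bl)=G-(1+\epsilon)\sum_k\omega_k\ell_k .
\end{equation}
By (\ref{d1}), $\sum_f\theta_{k,f}\le1$. Replacing $\gamma_k$ by $\min\{\gamma_k,1\}$ therefore preserves feasibility and optimality, and we assume $\gamma_k\le1$. An MT with $\gamma_k=0$ has all $\theta_{k,f}=0$. It is never marked below and is omitted from expressions that divide by $\gamma_k$.

\begin{lemma}\label{lem:mark}
Let $0<\delta<1$. Suppose that each MT is independently marked with at most one file, MT $k$ being marked with $f$ with probability $\delta\theta_{k,f}$. Then the marks can be completed to a random demand vector $\bd$, in which each marked MT requests its mark, such that
\[
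\E|X_{\bd}|=R,\qquad\E\sum_{k\text{ marked}}|Y_{k,\bd}|\le\delta\sum_k\omega_k\ell_k .
\]
\end{lemma}
\begin{IEEEproof}
Let each unmarked MT $k$ independently request $f$ with probability $(r_{k,f}-\delta\theta_{k,f})/(1-\delta\sum_g\theta_{k,g})$, and be idle otherwise. Then $\bd$ has the true demand distribution. Given $\bd$ with $d_k=f$, MT $k$ is marked with probability $\delta\theta_{k,f}/r_{k,f}\le\delta\omega_k$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:unc}}\label{app:unc}
Call $e=(k,f,j)$ a \emph{type}. Write $\theta_e=\theta_{k,f,j}$ and $\theta(E)=\sum_{e\in E}\theta_e$. A type $e'=(l,g,i)$ \emph{blocks} $e=(k,f,j)$ if $l\ne k$, $i\le j$, and either $g=f$ or $\theta_{l,f}>\gamma_l/2$. We first show that blocking is sparse inside every set of types.

\begin{lemma}\label{lem:block}
For every set $E$ of types,
\[
\sum_{e',e\in E:\ e'\text{ blocks }e}\theta_{e'}\theta_e\le22\,\theta(E).
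\]
\end{lemma}
\begin{IEEEproof}
By (\ref{d3}), the pairs with $g=f$ contribute at most $2\theta(E)$. Let $E_i$ be the set of types of scale $i$ in $E$, and put
\[
\alpha_{l,i}=\sum_{g:(l,g,i)\in E}\theta_{l,g,i}\le2^i\gamma_l,\qquad
\beta_{f,j}=\sum_{k:(k,f,j)\in E}\theta_{k,f,j}\le2^{-j}.
\]
The remaining pairs have $1<2\theta_{l,f}/\gamma_l$, so they contribute at most
\[
2\sum_{i\le j}\ \sum_{l,f,s}\alpha_{l,i}\,\beta_{f,j}\,\frac{\theta_{l,f,s}}{\gamma_l}.
\]
Fix $i\le j$ and let $m=\lfloor(i+j)/2\rfloor$. For the terms with $s\le m$, bound $\beta_{f,j}$ by $2^{-j}$ and sum over $f,s$ using (\ref{d2}). This gives at most $2^{m+1-j}\theta(E_i)$. For the terms with $s>m$, bound $\alpha_{l,i}/\gamma_l$ by $2^i$ and sum over $l,s$ using (\ref{d3}). This gives at most $2^{i-m}\theta(E_j)$. With $n=j-i$, the coefficients sum to $\sum_{n\ge0}2^{1-\lceil n/2\rceil}=6$ and $\sum_{n\ge0}2^{-\lfloor n/2\rfloor}=4$. So these pairs contribute at most $20\,\theta(E)$.
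\end{IEEEproof}

\emph{Step 1: the bits to be counted.} For a bit $b$ of file $f$, let $S_b$ be the set of MTs that cache it, and let
\[
w_b=\sum_{l\in S_b}(\gamma_l-\theta_{l,f}).
\]
All terms are nonnegative by (\ref{d1}). For $e=(k,f,j)$, let $V_e$ be the set of bits $b$ of file $f$ with $k\notin S_b$ and $w_b\le2^{1-j}$, and let $v_e$ be its length. Fix a bit $b$ of file $f$. By (\ref{d3}), the types $(k,f,j)$ with $2^{1-j}<w_b$ have total weight at most $w_b$. Hence
\[
\sum_{e:\,b\in V_e}\theta_e\ \ge\ \sum_{k\notin S_b}\theta_{k,f}-w_b\ =\ \sum_k\theta_{k,f}-\sum_{l\in S_b}\gamma_l .
\]
Summing over all bits gives
\begin{equation}\label{V}
V:=\sum_e\theta_ev_e\ge G .
\end{equation}

\emph{Step 2: the acyclic bound.} Let $\delta=\epsilon/(30(1+\epsilon))$. Mark each MT $k$ independently with at most one type, choosing $(k,f,j)$ with probability $\delta\theta_{k,f,j}$. Complete the marks by Lemma~\ref{lem:mark}. For every ordered pair of marks in which the first blocks the second, discard the one with smaller $v_e$, breaking ties arbitrarily. List the remaining marks by nondecreasing scale. Their files are distinct.

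For each remaining mark $e$, \emph{count} the bits of $V_e$ that no MT earlier in the list caches. Consider an observer who has all uncounted bits, $X_{\bd}$, and the private signals of the marked MTs. The cache of a listed MT contains no counted bit of its own mark or of a later mark. The observer can therefore decode all counted bits in list order. So their total length is at most $|X_{\bd}|+\sum_{k\text{ marked}}|Y_{k,\bd}|$.

\emph{Step 3: the expected count.} The sum of $v_e$ over all marks has mean $\delta V$. There are two losses.

First, apply Lemma~\ref{lem:block} to the sets $\{e:v_e>h\}$. The expected loss from discarded marks is at most
\[
\delta^2\sum_{e'\text{ blocks }e}\theta_{e'}\theta_e\min\{v_{e'},v_e\}
\le22\delta^2\int_0^\infty\theta(\{e:v_e>h\})\,dh=22\delta^2V .
\]

Second, a bit $b\in V_e$ of a remaining mark $e=(k,f,j)$ is lost if an earlier MT $l$ caches it. Then $l$ has a mark of scale at most $j$ that does not block $e$, so $\theta_{l,f}\le\gamma_l/2$. Given that $e$ is marked, (\ref{d2}) bounds the probability that such an MT exists by
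\[
\sum_{l\in S_b:\ \theta_{l,f}\le\gamma_l/2}\delta\,2^{j+1}\gamma_l\ \le\ \delta\,2^{j+2}w_b\ \le\ 8\delta .
\]
This loss therefore has mean at most $8\delta^2V$.

By Lemma~\ref{lem:mark} and (\ref{V}),
\[
R+\delta\sum_k\omega_k\ell_k\ge\delta(1-30\delta)V\ge\frac{\delta}{1+\epsilon}\,G .
\]
Now (\ref{opt}) gives $R\ge\frac{\epsilon}{30(1+\epsilon)^2}\Lambda((1+\epsilon)\bl)$, and $(1+\epsilon)^2\le4$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
We apply the scheme to $T=2^J$ random demand vectors, called \emph{rounds}, with the same files and caches. The rounds are dependent, but each has the true demand distribution. An MT that requests more than it can store forces the signals to carry information about its files. We schedule the requests so that few MTs are credited with the same information. All randomness in the construction is independent of the files. Put
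\[
C=26+\lceil\log_2((J+1)/\epsilon)\rceil .
\]

\emph{Step 1: sessions.} View the rounds as the leaves of a complete binary tree. A \emph{block of level $j$} is the set of $2^j$ rounds below a node of height $j$. Let $J_k=\min\{J,\lceil\log_2(1/\gamma_k)\rceil\}$, so that $2^{J_k-1}\gamma_k\le1$.

For a fixed MT $k$, the numbers $p_{f,i}=\theta_{k,f,i}/\gamma_k$ satisfy
\[
\sum_ip_{f,i}\le1,\qquad\sum_fp_{f,i}\le2^i,\qquad\sum_{f,i}p_{f,i}\le\min\{F,1/\gamma_k\}\le2^{J_k}.
\]
Thus $p$ is a flow from the scales to the files that obeys the integer capacities $1$, $2^i$ and $2^{J_k}$. By flow integrality, it is a convex combination of integer flows that obey the same capacities. Hence there is a random set $D\subseteq\cF$, each of whose files carries a scale as its \emph{label}, such that:
\begin{itemize}
\item $|D|\le2^{J_k}$, and at most $2^i$ files have label $i$;
\item $f$ belongs to $D$ and has label $i$ with probability $\theta_{k,f,i}/\gamma_k$.
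\end{itemize}

Independently for every MT $k$ and every block of level $J_k$, start a \emph{session} of MT $k$ with probability $2^{J_k-1}\gamma_k$. A session $\nu$ independently draws such a labelled set $D_\nu$ and a uniform round of its starting block, called its \emph{anchor}. It is \emph{alive} in the blocks of levels $0,\dots,J_k$ that contain its anchor. A given block of level $j\le J_k$ has at most one alive session of MT $k$, and has one with probability $2^{j-1}\gamma_k$. The expected number of sessions of MT $k$ is $T\gamma_k/2$.

\emph{Step 2: most sessions are good.} Let $\nu$ be alive in a block $Q$ of level $j$, and let $f\in D_\nu$ have label $i$. The pair $(\nu,f)$ is \emph{crowded in $Q$} if at least $C$ other sessions alive in $Q$ have $f$ in their sets with label at least $i$. Every file belongs to at most $C$ uncrowded pairs, as one sees by considering its uncrowded pair of least label.

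Call $\nu$ \emph{good in $Q$} if it belongs to at most $2^{j-2}$ pairs crowded in $Q$. Call it \emph{good} if it is good in all blocks where it is alive.

\begin{lemma}\label{lem:good}
Given its existence, labelled set and anchor, a session is good with probability at least $1-\epsilon/2$.
\end{lemma}
\begin{IEEEproof}
Fix a block $Q$ of level $j$ in which $\nu$ is alive. The other MTs are independent of $\nu$ and of each other. By (\ref{d3}), the expected number of their sessions alive in $Q$ that have $f$ with label at least $i$ is at most $2^{j-1}\sum_{s\ge i}2^{-s}\le2^{j-i}$. So a pair with label $i$ is crowded with probability at most $2^{(j-i)C}/C!$.

Fewer than $2^{j-3}$ files of $D_\nu$ have labels below $j-3$. The expected number of crowded pairs with the other labels is at most
\[
\sum_{i\ge j-3}2^i\,\frac{2^{(j-i)C}}{C!}\le2^{j-3}\cdot\frac{2\cdot8^C}{C!}\le2^{j-3}\cdot2^{25-C},
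\]
where we used $16^C/C!\le e^{16}<2^{24}$. By Markov's inequality, $\nu$ fails to be good in $Q$ with probability at most $2^{25-C}$. A union bound over at most $J+1$ blocks gives the claim.
\end{IEEEproof}

\emph{Step 3: scheduling the requests.} Process the blocks from the root downwards. A session $\nu$ alive in a block $Q$ of level $j$, good or not, has a \emph{list} $\cL_\nu^j\subseteq D_\nu$ of at most $2^j$ files. In its starting block the list is $D_\nu$. We choose a total order $\prec_Q$ on $\cF$, as described below. The session keeps the first $\lfloor2^{j-1}\rfloor$ files of its list in this order, or all of them if there are fewer. The kept files form $\cL_\nu^{j-1}$, so $\cL_\nu^{-1}=\emptyset$. It \emph{releases} the other files in $Q$.

For $j\ge1$, at most $2^{j-1}$ files are released. They are assigned, by an independent uniform injection, to the rounds in the half of $Q$ that does not contain the anchor. For $j=0$, a released file is assigned to the anchor. The MT of the session is marked with each file in its assigned round. In particular, every file of $\cL_\nu^j$ is requested in some round of $Q$.

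\begin{lemma}\label{lem:order}
The order $\prec_Q$ can be chosen so that each file is released in $Q$ by at most $2C$ sessions that are good in $Q$. The choice depends only on which sessions are alive in $Q$, their labelled sets and their lists.
\end{lemma}
\begin{IEEEproof}
Build the order from last to first. Let $\cS\ne\emptyset$ be the set of files not yet placed. Call a session \emph{long} if it is good in $Q$ and $|\cL_\nu^j\cap\cS|>2^{j-1}$. For a long session, at least half of the pairs $(\nu,f)$ with $f\in\cL_\nu^j\cap\cS$ are uncrowded. Therefore $\sum_{\nu\text{ long}}|\cL_\nu^j\cap\cS|\le2C|\cS|$, and some $f\in\cS$ lies in the lists of at most $2C$ long sessions. Place the smallest such $f$ last within $\cS$. A session that is good in $Q$ releases $f$ exactly when its list contains $f$ and it is long at this moment.
\end{IEEEproof}

The orders depend on all alive sessions. Nevertheless, they create no dependence within a round.

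\begin{lemma}\label{lem:prod}
In each round, the marks of different MTs are independent, and MT $k$ is marked with $f$ with probability $\theta_{k,f}/2$.
\end{lemma}
\begin{IEEEproof}
Fix a round $t$, and let $Q_0\subset\dots\subset Q_J$ be the blocks containing it. Only sessions started in these blocks can mark $t$, and there is at most one per MT. Condition on these sessions and their labelled sets, but not on their anchors. Let $\mathcal H_j$ record which of them are alive in $Q_j,\dots,Q_J$. It determines the lists in $Q_j$ and the order $\prec_{Q_j}$.

We claim that, given $\mathcal H_j$, the sessions alive in $Q_j$ or started below level $j$ mark $t$ independently, with the following laws. A session alive in $Q_j$ marks each file of $\cL_\nu^j$ with probability $2^{-j}$. A session started at level $i<j$ marks each file of $D_\nu$ with probability $2^{-i}$.

The claim is clear for $j=0$. Let $j\ge1$. Given $\mathcal H_j$, each session alive in $Q_j$ has its anchor in $Q_{j-1}$ according to an independent fair coin. Condition on these coins as well. A session that stays alive marks each kept file with probability $2^{1-j}$, by induction. A session that does not stay marks each released file with probability $2^{1-j}$, through its own injection. By induction and the independence of the injections, the joint law is a product. The factor of a session alive in $Q_j$ depends on its own coin only, and the other factors depend on no coin. Averaging over the coins proves the claim.

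Take $j=J$ and remove the initial conditioning, which is independent across MTs. The marks are independent, and MT $k$ is marked with $f$ with probability $2^{J_k-1}\gamma_k\cdot(\theta_{k,f}/\gamma_k)\cdot2^{-J_k}=\theta_{k,f}/2$.
\end{IEEEproof}

Complete the marks in every round by Lemma~\ref{lem:mark} with $\delta=1/2$.

\emph{Step 4: an entropy bound for one session.} Fix the outcome of the construction, so that only the files are random. Let $X_t$ be the multicast signal of round $t$, and let $X_Q=(X_t)_{t\in Q}$. Define
\[
\eta_{Q,f}=I\big(W_f;X_Q\,\big|\,W_{\{g:\,g\prec_Qf\}}\big)\ge0 .
\]
By the chain rule, $\sum_f\eta_{Q,f}\le H(X_Q)$. Each round lies in $J+1$ blocks, so
\begin{equation}\label{eta}
\sum_{Q,f}\eta_{Q,f}\le(J+1)\sum_t|X_t| .
\end{equation}

Let $\nu$ be a session of MT $k$, alive in $Q_0\subset\dots\subset Q_{J_k}$, and write $\cL^j=\cL_\nu^j$. Let $Z$ consist of $Z_k$ and the private signals of MT $k$ in the rounds marked by $\nu$. Let $P_\nu$ be the total length of these private signals. Since $(Z,X_{Q_j})$ determines $W_{\cL^j}$, we have, with $X_{Q_{-1}}$ empty,
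\begin{align*}
H(Z\mid X_{Q_{j-1}},W_{\cL^{j-1}})&\ge H(Z\mid X_{Q_j},W_{\cL^{j-1}})\\
&=H(W_{\cL^j\setminus\cL^{j-1}}\mid X_{Q_j},W_{\cL^{j-1}})+H(Z\mid X_{Q_j},W_{\cL^j}).
\end{align*}
The set $\cL^{j-1}$ is an initial segment of $\cL^j$ in the order $\prec_{Q_j}$. Expand the first term on the right in this order, and condition each file on all of its predecessors in $\cF$. As the files are independent, this gives
\[
H(W_{\cL^j\setminus\cL^{j-1}}\mid X_{Q_j},W_{\cL^{j-1}})\ge\sum_{f\in\cL^j\setminus\cL^{j-1}}(\sigma_f-\eta_{Q_j,f}).
\]
Sum over $j=0,\dots,J_k$ and use $H(Z)\le M_k+P_\nu$. We obtain
\begin{equation}\label{session}
P_\nu+\sum_{(Q,f):\ \nu\text{ releases }f\text{ in }Q}\eta_{Q,f}\ \ge\ \big(\sigma(D_\nu)-M_k\big)^+ ,
\end{equation}
where the positive part is allowed because the left side is nonnegative.

\emph{Step 5: summation.} Add (\ref{session}) over the good sessions. By Lemma~\ref{lem:order}, each $\eta_{Q,f}$ appears at most $2C$ times. Take expectations, using (\ref{eta}) and Lemma~\ref{lem:mark} on the left and Lemma~\ref{lem:good} on the right. Writing $D^{(k)}$ for the random set of MT $k$ from Step~1,
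\[
2C(J+1)TR+\frac T2\sum_k\omega_k\ell_k\ \ge\ \Big(1-\frac\epsilon2\Big)\frac T2\sum_k\gamma_k\,\E\big(\sigma(D^{(k)})-M_k\big)^+\ \ge\ \frac{T\,G}{2(1+\epsilon)} .
\]
The last inequality uses $1-\epsilon/2\ge1/(1+\epsilon)$ and $\gamma_k\E\,\sigma(D^{(k)})=\sum_f\sigma_f\theta_{k,f}$. By (\ref{opt}),
\[
\Lambda((1+\epsilon)\bl)\le4(1+\epsilon)C(J+1)R\le\Gamma_\epsilon R ,
\]
which completes the proof. \hfill$\blacksquare$

\end{document}
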